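# Distributed Stochastic Optimization with Unsynchronized Users Needs Neither Mixing nor Metric Entropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ users who act on private states, learn all states after a delay $D$, and minimize a time average cost under time average constraints. Known bounds on the convergence time either grow with the state space or assume that the states are independent across time. We show that both restrictions disappear when the users are not synchronized. Let each user's states be an *arbitrary* sequence, read from a starting point that is uniform over $J$ positions. We construct an algorithm that competes with any team that knows all the sequences in advance and in which each user knows only its own position. Its error is $O\big((D\log^2|\mathcal A|/J)^{1/4}\big)$, where $\mathcal A$ is the joint action set. Constraints add the usual lookahead term. In particular, for mutually independent stationary processes with any memory, the unconstrained convergence time is $O(D\log^2|\mathcal A|/\epsilon^4)$ on every finite state space, without mixing or ergodicity. We also prove a lower bound of $\Omega(D\log^2|\mathcal A|/\epsilon^2)$. Hence $D\log^2|\mathcal A|$ is the exact order of the time, and of the asynchrony, needed for a fixed small error.

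## I. Introduction

Scheduling, resource allocation and crowd sensing all call for minimizing a time average cost subject to time average constraints. When one controller sees the whole state, the Drift-Plus-Penalty (DPP) algorithm has two well-known strengths. Its guarantees do not depend on the number of states, and they hold on arbitrary sample paths [3].

These strengths have not carried over to the distributed problem. Neely [2] showed that, for i.i.d. states, the optimum is a mixture of pure strategies. There are $F=\prod_i|\mathcal A_i|^{|\Omega_i|}$ of these. Bharath and Vaishali [1] allowed independent states whose laws converge. Their bound involves the metric entropy of a class of state distributions and a mixing coefficient of the cost process. They also name independence across time as an assumption that should be relaxed, and leave it in place.

Two other lines of work each remove one restriction.

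- Without constraints, exponential weights over the pure strategies handles arbitrary sequences, with error $O(\sqrt{D\log F/T})$ after $T$ slots [4], [5]. However, $\log F$ is linear in the number of local states.
- If the users' states are mutually independent and i.i.d. in time, the problem is a *free game*. The value of such a game can be estimated from a number of samples that does not depend on the state space [7]–[9]. Recent bounds are polynomial in the number of players [10], or $O(\epsilon^{-2})$ for fixed arity and alphabet [11]. These theorems rely on uniformly drawn samples.

We know of no earlier bound that is free of both the state space and the temporal dependence. This paper proves one.

### A. Main Contribution of the Paper

1. We show that users without foresight can imitate any clairvoyant plan drawn from a known prior, provided they are not synchronized (Theorem 1). The error depends only on the delay, the amount of asynchrony and the number of actions.
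2. We remove the prior, and obtain one algorithm that works for all state sequences and handles time average constraints (Theorem 2). The only randomness in the environment is one offset per user, drawn once for the whole horizon.
3. We deduce convergence times for stationary processes with arbitrary memory (Corollary 1), and a tracking bound for non-stationary sequences (Corollary 2).
4. We show that the factor $D\log^2|\mathcal A|$ is necessary, both in the horizon and in the asynchrony (Theorem 3). The exponent of $1/\epsilon$ remains between $2$ and $4$.

Several ideas are borrowed. Removing correlations by conditioning on a few random coordinates comes from [12], [13], and was applied to free games in [14]. The information-theoretic analysis of posterior sampling is from [15], and its use against arbitrary sequences is from [16]. The frame benchmark is from [3]. The test in our lower bound adapts the Merlin–Arthur protocol of [17]. The new step is a conditioning argument that works without exchangeability and never uses future states (Lemma 3).

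Sec. II gives the model, and Sec. III the algorithm and its guarantees. Sec. IV bounds the information terms, Sec. V gives the lower bound, and Sec. VI concludes. Proofs are in the appendices.

**Notation:** $[n]=\{0,\dots,n-1\}$ and $y_+=\max\{y,0\}$. Logarithms are natural. $H$ is entropy and $I$ is mutual information. The total variation distance $\|\cdot\|_{\rm TV}$ takes values in $[0,1]$.

## II. Motivation and Problem Statement

As in [1], [2], consider three sensors that decide in each slot whether to report to a fusion center. Suppose that each reading is an image, and that the utility is some function of the reported images. There are only eight joint actions, but $\log F$ is proportional to the number of possible images. A sensor may never see the same image twice, and its readings may have very long memory, so their distribution cannot be estimated. It is still reasonable to assume that the processes seen by different sensors are not locked to a common clock. We show that this is enough.

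In general, user $i\in\{1,\dots,N\}$ sees $\omega_i(t)\in\Omega_i$ and chooses $\alpha_i(t)\in\mathcal A_i$. A further component $\omega_0(t)\in\Omega_0$ is seen by nobody at decision time. All sets are finite, and $|\mathcal A_i|\ge2$. Put $\omega=(\omega_0,\dots,\omega_N)\in\Omega$, $\mathcal A=\prod_i\mathcal A_i$ and
$$\Lambda=\log|\mathcal A|.$$
The cost $p_0$ and the penalties $p_1,\dots,p_K$ are known functions $\mathcal A\times\Omega\to[0,1]$. Write $\bar p_k=\frac1T\sum_{t<T}p_k(\alpha(t),\omega(t))$. For given $c_k\in[0,1]$, the finite-horizon form of the problem in [1] is
$$\mathbf P_0:\qquad \text{minimize }\ \mathbb E\bar p_0\quad\text{subject to}\quad \mathbb E\bar p_k\le c_k,\quad k=1,\dots,K.$$

**Definition 1:** An algorithm is *distributed* if $\alpha_i(t)=f_{i,t}(\omega_i(t),Y_c(t))$. The common information $Y_c(t)$ consists of $\omega(0),\dots,\omega(t-D)$, where $D\ge1$, and of common randomness independent of the states.

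**Assumption 1 ($J$-asynchrony):** There are sequences $x=(x_0,\dots,x_N)$, indexed by *positions* $l\in[T+J]$, such that
$$\omega_0(t)=x_0(t),\qquad \omega_i(t)=x_i(t+\sigma_i),\quad i=1,\dots,N.$$
The offsets $\sigma_i$ are independent and uniform on $[J]$. The algorithm knows neither $x$ nor $\sigma$.

The sequences are arbitrary, and may be chosen jointly by an adversary who knows the algorithm. If $x$ is allowed to be random, mutually independent stationary processes satisfy the assumption for every $J$, because shifting them separately does not change their joint law.

Correlated observations can be included. Suppose user $i$ also sees a function of $\omega_0(t)$ with values in $\mathcal Y_i$. Let it choose a table $\mathcal Y_i\to\mathcal A_i$ instead of an action. All results then hold with $\Lambda=\sum_i|\mathcal Y_i|\log|\mathcal A_i|$. The model of [1] is the extreme case in which the whole state is placed in $\omega_0$, so that $\Lambda=\log F$. Thus only the synchronized part of the state enters the bounds.

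**Definition 2:** A *plan* $a$ assigns an action $a_i(l)\in\mathcal A_i$ to every user $i$ and position $l$. In slot $t$ it plays $\alpha_i^a(t)=a_i(t+\sigma_i)$.

A plan may depend on all of $x$, including its future. Every pure strategy $S=(s_1,\dots,s_N)$, with $s_i:\Omega_i\to\mathcal A_i$, gives the plan $a_i(l)=s_i(x_i(l))$.

To treat cost and constraints together, fix functions $q_1,\dots,q_M:\mathcal A\times\Omega\to[-1,1]$ with time averages $\bar q_k$. The goal is to minimize $\max_k\bar q_k$. Two choices are relevant to $\mathbf P_0$.

- *Penalty form.* For $V>0$, use $p_0/(1+V)$ and $(p_0+V(p_k-c_k))/(1+V)$ for $1\le k\le K$. Then $(1+V)\max_k\bar q_k=\bar p_0+V\max_k(\bar p_k-c_k)_+$.
- *Target form.* Given a target cost $c_0\in[0,1]$, use $0$ and $p_k-c_k$ for $0\le k\le K$.

On arbitrary sequences, one cannot compete with a benchmark that meets the constraints only over the whole horizon [6]. We therefore use frames, as in [3]. Let $W\ge D$ divide $T$, and cut the horizon into frames of $W$ slots.

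**Definition 3:** The *lookahead benchmark* is
$$B_W(x)=\min_\theta\ \mathbb E_\sigma\Big[\frac WT\sum_{\text{frames }f}\ \max_k\ \frac1W\sum_{t\in f}\sum_a\theta(a)\,q_k(\alpha^a(t),\omega(t))\Big],$$
where $\theta$ ranges over distributions on plans.

For $M=1$, this is the expected average cost of the best plan, whatever the value of $W$.

## III. Algorithm and Main Results

Throughout this section, $J\le T$ and
$$\delta=\Big(\frac{D\Lambda^2}{J}\Big)^{1/4}.$$

### A. Imitating a Clairvoyant Plan

Suppose first that $(x,a)$ is drawn from a known prior $\mu$, independently of $\sigma$. The users never observe the plan. Their difficulty is that its actions may be strongly correlated, even given everything they have seen. They will agree on a guess of what the plan did in a sparse set of past slots, and then act independently.

Assume $\delta<1/6$, since otherwise the bounds below are trivial. Put
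$$L=\lceil\sqrt{DJ}\,\rceil,\qquad m=\lfloor J/L\rfloor-1,\qquad t_0=NL.$$
Appendix B checks that $D\le L$, $N\le m$ and $t_0\le T$.

The users draw a common *seed* $\xi$ as follows, with all choices independent. For each user $i$, choose $e_i$ uniformly from $[NL]$. Cut the slots $e_i,e_i+1,\dots$ into blocks of length $L$, and *mark* one uniformly random slot in each block.

Posteriors are computed in a *working model* $\mathbb Q_\xi$. In this model $(x,a)\sim\mu$ and
$$\sigma_i=d_i+\varphi_i,\qquad d_i=L\kappa_i+(-e_i\bmod L),\tag{1}$$
where the $\kappa_i\in[m]$ and $\varphi_i\in[L]$ are uniform and independent. Each $\sigma_i$ is then uniform on a subinterval of $[J]$ of length $mL$. Define:

- $O_t$, the list of $\omega_0(s)$ for $0\le s\le t$ and of $\omega_i(s)$ for $e_i\le s\le t$, $i=1,\dots,N$;
- $U_t$, the vector $\kappa$ together with the actions $\alpha_i^a(s)$, for each user $i$ and each of its marked slots $s$ in a block preceding the block that contains $t$.

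**Algorithm $\mathrm{PS}(\mu)$:** In each slot $t\ge t_0$, perform the following steps with fresh randomness.

- **Step 1:** Draw one common sample $\tilde U_t$ from $\mathbb Q_\xi(U_t\in\cdot\mid O_{t-D})$.
- **Step 2:** Each user $i$ independently draws its action from
$$\mathbb Q_\xi\big(\alpha_i^a(t)\in\cdot\ \big|\ U_t=\tilde U_t,\ O_{t-D},\ \omega_i(t)\big).$$

Fixed default values are used before slot $t_0$, and whenever a conditioning event has probability zero. The algorithm is distributed in the sense of Definition 1.

Let $Y_t$ consist of $\omega(t)$ and of the pairs $(\omega(s),\alpha(s))$ for $t_0\le s\le t-D$.

**Theorem 1:** For every prior $\mu$, under Assumption 1, the algorithm $\mathrm{PS}(\mu)$ satisfies
$$\frac{t_0}T+\frac1T\sum_{t=t_0}^{T-1}\big\|\mathrm{law}(Y_t,\alpha(t))-\mathrm{law}(Y_t,\alpha^a(t))\big\|_{\rm TV}\le6\delta .$$

*Proof:* See Appendix B. ∎

The theorem does not involve the cost functions. It says that, in a typical slot, foresight cannot produce any joint behavior that the users could not also produce causally.

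### B. Removing the Prior

Our main result needs no prior. Its algorithm runs $\mathrm{PS}(\mu)$ with $\mu$ drawn from a finite list that is computed in advance.

**Theorem 2:** There is a distributed algorithm such that, under Assumption 1, for every $x$,
$$\mathbb E\max_k\bar q_k\ \le\ B_W(x)+13\Big(\frac{D\log^2|\mathcal A|}{J}\Big)^{1/4}+2\sqrt{\frac{W\log M}{T}} .$$

*Proof:* See Appendix E. ∎

The bound contains no reference to $\Omega$, to a class of distributions, or to a mixing coefficient. Its last term is the usual price of a lookahead benchmark, and it vanishes for $M=1$.

### C. Consequences for $\mathbf P_0$

For a state distribution $\pi$, let $p^{\rm opt}(\pi)$ be the value of the linear program in [2], which we assume to be feasible. It is the least expected cost of a mixture of pure strategies whose expected penalties are at most $c_1,\dots,c_K$. For i.i.d. states it is the optimal long-run cost [2]. For dependent states it is the optimum among schemes that do not exploit the dependence.

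Suppose the states are stationary with marginal $\pi$, and let $\theta^*$ be an optimal mixture. Put
$$r_k(t)=\sum_S\theta^*(S)\,p_k(S(\omega(t)),\omega(t)),\qquad \nu(W)=\mathbb E\max_{0\le k\le K}\Big|\frac1W\sum_{t<W}r_k(t)-\mathbb Er_k(0)\Big|.$$
Thus $\nu(W)$ measures how fast the averages of this one optimal scheme settle. Define
$$\epsilon_T=13(D\Lambda^2/T)^{1/4}+2\sqrt{W\log(K+2)/T}+\nu(W).$$

**Corollary 1:** Let the processes $\omega_0,\dots,\omega_N$ be stationary and mutually independent, with unknown laws. Each of the following is achieved by a distributed algorithm.

1. If $K=0$, then $\mathbb E\bar p_0\le p^{\rm opt}(\pi)+13(D\Lambda^2/T)^{1/4}$.
2. For any chosen $V>0$,
$$\mathbb E\bar p_0\le p^{\rm opt}(\pi)+(1+V)\epsilon_T,\qquad \mathbb E\max_{k\ge1}(\bar p_k-c_k)_+\le\frac1V+\Big(1+\frac1V\Big)\epsilon_T .$$
3. Given a target $c_0\in[p^{\rm opt}(\pi),1]$, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
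$$\bar p_k\le c_k+\epsilon_T/\gamma\quad\text{for all }0\le k\le K.$$

*Proof:* See Appendix F. ∎

Part 1 holds even for periodic or non-ergodic processes. Part 2 has the familiar trade-off in $V$, and part 3 is a Probably Approximately Correct (PAC) bound.

The next corollary allows the benchmark to use a different strategy in every slot. It does not require $J\le T$.

**Corollary 2:** Let $K=0$, let Assumption 1 hold with $x_0$ constant, and let $\pi_t$ be the law of $\omega(t)$. For every common divisor $n$ of $J$ and $T$, there is a distributed algorithm such that, for every $x$,
$$\mathbb E\bar p_0\le\frac1T\sum_{t<T}p^{\rm opt}(\pi_t)+13\Big(\frac{D\Lambda^2}{n}\Big)^{1/4}+\frac{2Nn}{J}.$$

*Proof:* See Appendix F. ∎

The laws $\pi_t$ need not converge, and their supports may change completely every $J$ slots. When $n$ can be chosen of order $(D\Lambda^2)^{1/5}(J/N)^{4/5}$, the error is $O((ND\Lambda^2/J)^{1/5})$.

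## IV. Bound on the Information Terms

The algorithm makes two approximations. Step 1 samples $U_t$ without seeing the current state. Step 2 treats the plan's actions as conditionally independent. For a fixed seed, the two errors are measured by the following quantities, computed under $\mathbb Q_\xi$:
$$I_t=I\big(U_t;\omega(t)\mid O_{t-D}\big),$$
$$G_{j,t}=I\big(\alpha_j^a(t);\ \omega(t),\alpha_{-j}^a(t)\ \big|\ U_t,O_{t-D},\omega_j(t)\big).$$
Here $\alpha^a_{-j}$ denotes the actions of the users other than $j$.

**Lemma 1:** If the environment follows $\mathbb Q_\xi$, then
$$\big\|\mathrm{law}(Y_t,\alpha(t))-\mathrm{law}(Y_t,\alpha^a(t))\big\|_{\rm TV}^2\le\frac12\Big(I_t+\sum_jG_{j,t}\Big).$$

**Lemma 2:** For every seed, $\ \frac1T\sum_{t=t_0}^{T-1}I_t\le 2D\Lambda/L$.

*Proofs:* See Appendix C. ∎

Lemma 2 favors few marks. The next lemma shows that few marks suffice.

**Lemma 3:** For every user $j$, $\ \frac1T\sum_{t=t_0}^{T-1}\mathbb E_\xi G_{j,t}\le 4e^2\log|\mathcal A_j|/m$.

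*Proof:* See Appendix D. ∎

The idea is to hold user $j$ at one position while the other users advance. Asynchrony makes these situations equally likely. The plan prescribes the same action to user $j$ in all of them, and this action has entropy at most $\log|\mathcal A_j|$. The current actions of the other users have the same law as their next marked actions. So whatever they reveal about the action of user $j$ is known two blocks later, and the resulting entropy differences telescope.

## V. Lower Bound

The next theorem shows that asynchrony cannot be dropped, and that the square in $\log^2|\mathcal A|$ is necessary.

**Theorem 3:** For all positive integers $\ell,D,J,T$, there are two-user problems with $K=0$ and $\Lambda=4\ell\log2$ in which the following statements hold for every distributed algorithm.

1. For some $J$-asynchronous environment, $\mathbb E\bar p_0$ exceeds the expected average cost of a fixed pure strategy by at least
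$$\tfrac1{33}\min\big\{1,\sqrt{D\Lambda^2/J}\,\big\}.$$
2. For some pair of independent stationary processes,
$$\mathbb E\bar p_0\ge p^{\rm opt}(\pi)+\tfrac1{33}\min\big\{1,\sqrt{D\Lambda^2/T}\,\big\}.$$

*Proof:* See Appendix G. ∎

Part 1 holds however long the horizon is. Together with Theorem 2, it shows that for $T\ge J$ the worst-case unconstrained error tends to zero if and only if $J/(D\log^2|\mathcal A|)\to\infty$. Part 2 and Corollary 1 give the same threshold for the horizon. The worst case is over problems with the given delay and number of joint actions.

## VI. Concluding Remarks

Once the users are unsynchronized, distributed stochastic optimization regains both strengths of centralized DPP. Its convergence time does not depend on the state space, and its guarantee holds for arbitrary sequences. For a fixed small error, the required time and asynchrony are both of order $D\log^2|\mathcal A|$.

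Three limitations remain.

1. We have not determined the exponent of $1/\epsilon$. For i.i.d. states we claim no improvement on the subsampling bounds in [10], [11].
2. The lower bound uses two users with many actions. It does not settle the dependence on $N$ for binary actions.
3. The results concern the number of slots, not computation. Our algorithm enumerates state sequences. Under the Exponential Time Hypothesis, even approximating the value of a known two-player free game takes superpolynomial time [9].

## Appendix A: The Exponential Weights Inequality

**Lemma 4** ([4, Theorem 2.2], rescaled): Let $g_1,\dots,g_n\in[-1,1]^M$. Define probability vectors by
$$\lambda_f(k)\propto\exp\Big(\sqrt{2\log M/n}\ \sum_{f'<f}g_{f'}(k)\Big).$$
Then
$$\max_k\sum_fg_f(k)\le\sum_f\langle\lambda_f,g_f\rangle+\sqrt{2n\log M}.$$

The inequality holds for every sequence, so $g_f$ may depend on $\lambda_f$.

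## Appendix B: Proof of Theorem 1

Put $\eta=\sqrt{D/J}=\delta^2/\Lambda$. Since $\delta<1/6$ and $\Lambda\ge N\log2$, we have $\eta<1/(24N)$. Hence $\sqrt{DJ}=D/\eta>24$, and
$$D\le\sqrt{DJ}\le L\le\tfrac{25}{24}\sqrt{DJ},\qquad m\ge\frac JL-2\ge\frac{0.876}{\eta}\ge N,\qquad \frac{NL}{J}\le1.51\,\delta^2 .$$
In particular, $t_0\le J\le T$.

Suppose first that the environment follows $\mathbb Q_\xi$. Lemmas 2 and 3 give
$$\frac1T\sum_{t\ge t_0}\mathbb E_\xi\Big(I_t+\sum_jG_{j,t}\Big)\le\frac{2D\Lambda}{L}+\frac{4e^2\Lambda}{m}\le36\Lambda\eta=36\delta^2 .$$
By Lemma 1, convexity of total variation and Jensen's inequality, the normalized sum of the distances is at most $\sqrt{18}\,\delta$.

The true model and $\mathbb Q_\xi$ differ only in the law of $\sigma$. For every seed, their distance is at most $N(1-mL/J)\le2NL/J$. Passing to the true model therefore changes each of the two laws in the theorem by at most $2NL/J$. Finally, $t_0/T\le NL/J$. The total is at most
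$$\sqrt{18}\,\delta+5\cdot1.51\,\delta^2\le6\delta.\qquad∎$$

## Appendix C: Proofs of Lemmas 1 and 2

*Lemma 1.* Write $O=O_{t-D}$, $\omega=\omega(t)$, $U=U_t$ and $b=\alpha^a(t)$. The tuple $(O,\omega,\tilde U_t,\alpha(t))$ has law
$$\mathbb Q_\xi(O,\omega)\,\mathbb Q_\xi(U\mid O)\prod_j\mathbb Q_\xi(b_j\mid U,O,\omega_j).$$
The relative entropy of the law of $(O,\omega,U,b)$ with respect to this law equals
$$I(U;\omega\mid O)+\sum_jH(b_j\mid U,O,\omega_j)-H(b\mid U,O,\omega).$$
By the chain rule, and because conditioning reduces entropy,
$$H(b\mid U,O,\omega)\ge\sum_jH(b_j\mid U,O,\omega,b_{-j}).$$
So the relative entropy is at most $I_t+\sum_jG_{j,t}$.

Since $e_i<t_0$, the variable $Y_t$ is a function of $(O,\omega)$ and of the algorithm's randomness in earlier slots. That randomness is independent of both tuples. Data processing and Pinsker's inequality finish the proof. ∎

*Lemma 2.* Put $U=U_{T-1}$. Every $U_t$ is a function of $U$, and $\omega(t)$ is part of $O_t$. Hence
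$$I_t\le H(U\mid O_{t-D})-H(U\mid O_t).$$
The sequence $H(U\mid O_t)$ is non-increasing, so $\sum_tI_t\le D\,H(U)$.

The variable $U$ consists of $\kappa$ and at most $T/L$ actions of each user. Also $N\log m\le Nm\log2\le m\Lambda$, and $m\le T/L$. Therefore $H(U)\le2\Lambda T/L$. ∎

## Appendix D: Proof of Lemma 3

**Step 1: Passing from slots to positions.** Extend all sequences and plans by constants beyond their last position. Put
$$X_i(l)=x_i(l+\varphi_i),\qquad A_i(l)=a_i(l+\varphi_i).$$
The joint law of $(x_0,X,A)$ does not depend on $\xi$ or $\kappa$. All entropies below refer to this one law. Since $U_t$ contains $\kappa$, the quantity $G_{j,t}$ is an average over $\kappa$ of mutual informations with $\kappa$ fixed.

Put $h_i=\lfloor e_i/L\rfloor$. When $\xi$ and $\kappa$ are both random, (1) shows that the pairs $(d_i,h_i)$ are independent and uniform on $[mL]\times[N]$. In slot $t$, user $i$ is at position $\tau_i=t+d_i$ of $X_i$. Its first block starts at position
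$$d_i+e_i=L\beta_i,\qquad \beta_i=\lceil d_i/L\rceil+h_i .$$
Its blocks are thus the position intervals $[Lb,Lb+L)$ with $b\ge\beta_i$. Write $Lb+\rho_{i,b}$ for the marked position in such a block, and draw additional independent marks for $b<\beta_i$. The $\rho_{i,b}$ are independent and uniform on $[L]$, and independent of $(d,h)$.

Let $\mathcal G$ be the following collection of variables:

- $x_0(l)$ for $0\le l\le t-D$;
- $X_i(l)$ for $L\beta_i\le l\le\tau_i-D$, for every $i$;
- $X_j(\tau_j)$;
- $A_i(Lb+\rho_{i,b})$ for $\beta_i\le b<\lfloor\tau_i/L\rfloor$, for every $i$.

Let $\mathcal G'$ consist of $\mathcal G$, of $x_0(t)$, and of $X_i(\tau_i)$ and $A_i(\tau_i)$ for all $i\ne j$. Then $\mathbb E_\xi G_{j,t}$ is the average, over $(d,h)$ and the marks, of
$$\Gamma=H(A_j(\tau_j)\mid\mathcal G)-H(A_j(\tau_j)\mid\mathcal G').$$
This expression is defined and nonnegative for any values of $t$, $\tau$, $\beta$ and the marks.

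**Step 2: Making the other users uniform within their blocks.** Write $t=r+sL$ with $r\in[L]$. Note that $s\ge N$. For $i\ne j$, write $d_i+r=Lg_i+\rho_i$ with $\rho_i\in[L]$. Then
$$\tau_i=L(s+g_i)+\rho_i,\qquad 0\le g_i\le m,\qquad 0\le\beta_i-g_i\le N.\tag{2}$$
The last relation holds because $\lceil d_i/L\rceil-\lfloor(d_i+r)/L\rfloor\in\{0,1\}$.

For fixed $r$, the map $(d_i,h_i)\mapsto(g_i,\beta_i,\rho_i)$ is injective. Its domain has $mLN$ elements, and the range allowed by (2) has $(m+1)(N+1)L$. Since $\Gamma\ge0$, we may average uniformly over this larger range for all $i\ne j$. The cost is a factor
$$\big[(1+1/m)(1+1/N)\big]^{N-1}\le e^2 .$$

Now each $\rho_i$ is uniform on $[L]$ and independent of all the other parameters. Moreover, $\Gamma$ does not involve the mark $\rho_{i,s+g_i}$ of the current block. We may therefore substitute
$$\rho_i=\rho_{i,s+g_i},\qquad i\ne j,\tag{3}$$
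without changing the average. After this substitution, every user other than $j$ is at a marked position.

**Step 3: Holding user $j$ fixed.** Use $\tau_j=t+d_j\in[T+mL]$ as a summation variable in place of $d_j$. Fix $r$, $\tau_j$, $h_j$, the pairs $(g_i,\beta_i)$ for $i\ne j$, and all the marks. Let $s$ range over the values for which $t_0\le t<T$ and $\tau_j-t\in[mL]$. Write $\mathcal G_s$, $\mathcal G'_s$ and $\Gamma_s$ for the corresponding objects.

We claim that $\mathcal G'_s\subseteq\mathcal G_{s'}$ whenever $s'\ge s+2$. There are three cases.

- For $x_0$, we have $t\le t+2L-D$.
- For user $j$, the position $\tau_j$ is fixed, while $\beta_j=\lceil(\tau_j-t)/L\rceil+h_j$ decreases with $s$. So its variables are retained.
- For $i\ne j$, the value $\beta_i$ is fixed, and $\beta_i\le s+g_i$ by (2). The position $\tau_i$ increases by more than $L\ge D$ between $s$ and $s'$. So $\mathcal G_{s'}$ contains the earlier variables and the old $X_i(\tau_i)$. By (3), the old $A_i(\tau_i)$ is the marked action of block $s+g_i$. This block precedes block $s'+g_i$, so that action is in $\mathcal G_{s'}$ too.

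The variable $A_j(\tau_j)$ is the same for all $s$. Summing separately over even and odd $s$, the claim gives
$$\sum_s\Gamma_s\le2H(A_j(\tau_j))\le2\log|\mathcal A_j| .$$

There are $L$ values of $r$ and $T+mL\le2T$ values of $\tau_j$. Each value of $d_j$ has probability $1/(mL)$. The remaining parameters are averaged over ranges that do not depend on $s$. Hence
$$\sum_{t=t_0}^{T-1}\mathbb E_\xi G_{j,t}\le e^2\cdot\frac{L\cdot2T}{mL}\cdot2\log|\mathcal A_j|=\frac{4e^2T\log|\mathcal A_j|}{m}.\qquad∎$$

## Appendix E: Proof of Theorem 2

If $\delta\ge1/6$, then $13\delta>2$ and there is nothing to prove. Assume $\delta<1/6$.

Let $\mathcal X$ be the finite set of all $x$. For each $x$, fix a distribution $\theta_x$ that attains $B_W(x)$. Given a distribution $\mu$ on $\mathcal X$, extend it to a prior by drawing $a\sim\theta_x$. Let $R(\mu,x)\in[-2,2]$ be the value of $\mathbb E\max_k\bar q_k-B_W(x)$ when $\mathrm{PS}(\mu)$ is run on $x$. We first show that
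$$\sum_x\mu(x)R(\mu,x)\le\epsilon^*:=12\delta+2\sqrt{W\log M/T}.\tag{4}$$

Put $\tilde q_k(t)=q_k(\alpha(t),\omega(t))$ for $t\ge t_0$, and $\tilde q_k(t)=-1$ for $t<t_0$. Apply Lemma 4 to the frame averages of $\tilde q$, separately on the even and the odd frames. This gives weights $\lambda(t)$ that are constant on each frame and satisfy
$$\max_k\bar q_k\le\frac{2t_0}T+\frac1T\sum_t\langle\lambda(t),\tilde q(t)\rangle+2\sqrt{\frac{W\log M}T}.$$
These weights are used only in the analysis.

The weights of a frame depend only on frames at least two earlier. Since $W\ge D$, the vector $\lambda(t)$ is a function of $Y_t$. So for $t\ge t_0$, replacing $\alpha(t)$ by $\alpha^a(t)$ changes $\mathbb E\langle\lambda(t),\tilde q(t)\rangle$ by at most twice the distance in Theorem 1. For $t<t_0$, we have $\tilde q_k(t)\le q_k(\alpha^a(t),\omega(t))$. Theorem 1 therefore gives
$$\mathbb E\max_k\bar q_k\le\frac1T\sum_t\mathbb E\big\langle\lambda(t),q(\alpha^a(t),\omega(t))\big\rangle+\epsilon^* .$$

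Given $x$, $\sigma$ and the algorithm's randomness, the weights are fixed and $a$ has law $\theta_x$. Average over $a$, and bound each frame's weighted average by its largest coordinate. The first term on the right is then at most $\sum_x\mu(x)B_W(x)$. This proves (4).

Now apply Lemma 4 on the index set $\mathcal X$, as in [18]. Let the weights be $\mu_1,\dots,\mu_n$ and the gains be $g_f=R(\mu_f,\cdot)/2$. By (4),
$$\max_x\frac1n\sum_fR(\mu_f,x)\le\epsilon^*+2\sqrt{2\log|\mathcal X|/n}.$$
For $n\ge8\log|\mathcal X|/\delta^2$, the last term is at most $\delta$. The required algorithm draws $f$ uniformly, using common randomness, and runs $\mathrm{PS}(\mu_f)$. ∎

## Appendix F: Proofs of the Corollaries

When $K=0$, we use the single function $q_1=p_0$ and one frame. If the horizon is shorter than $D$, the claimed bounds are trivial.

*Corollary 1.* Take $J=T$. Let $x$ be a sample of the processes on $[2T]$, and draw the offsets independently of it. The resulting states have the law of the original processes. Apply Theorem 2 to each $x$, bound $B_W(x)$ by using the mixture $\theta^*$, and average over $x$.

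For $K=0$, we get $\mathbb EB_W(x)\le p^{\rm opt}(\pi)$. This gives part 1.

In the penalty form, $(1+V)\,\mathbb EB_W(x)\le p^{\rm opt}(\pi)+(1+V)\nu(W)$. Hence
$$\mathbb E\big[\bar p_0+V\max_{k\ge1}(\bar p_k-c_k)_+\big]\le p^{\rm opt}(\pi)+(1+V)\epsilon_T .$$
Part 2 follows, since $\bar p_0\ge0$ and $p^{\rm opt}(\pi)\le1$.

In the target form, $\mathbb EB_W(x)\le\nu(W)$. Hence $\mathbb E\max_{k\ge0}(\bar p_k-c_k)_+\le\epsilon_T$, and Markov's inequality gives part 3. ∎

*Corollary 2.* Restart the algorithm of Theorem 2 every $n$ slots, with horizon and asynchrony both equal to $n$. Conditioned on $(\lfloor\sigma_i/n\rfloor)_i$, each run satisfies Assumption 1 with parameter $n$.

Compare each run with a pure strategy that is optimal for the law in its first slot. Within a run, the laws $\pi_t$ differ by at most $Nn/J$ in total variation. So the expected cost of this strategy in slot $t$ is at most $p^{\rm opt}(\pi_t)+2Nn/J$. ∎

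## Appendix G: Proof of Theorem 3

**The problem.** The state of user 1 is $(E,r,c,s)$, where $E$ is an epoch number, $r,c\in[\ell]$ and $s\in\mathbb F_2$. Its action is a vector $u\in\mathbb F_2^\ell$. The state of user 2 is $(E',z)$, where $E'$ is an epoch number and $z\in\mathbb F_2^\ell$. Its action is an array $w\in\mathbb F_2^{3\times\ell}$. Thus $\Lambda=4\ell\log2$. The cost is
$$p_0=\tfrac13\mathbf 1\{u_c\ne s\}+\tfrac23\mathbf 1\{\langle u,z\rangle\ne w_{E\bmod3,\,r}\}.$$

**The environments.** Put $n=J$ in part 1 and $n=T$ in part 2, and let $B=\lceil n/D\rceil+1$. An epoch consists of $B$ runs of $D$ positions each. Each run of user 1 carries an independent uniform triple $(r,c,s)$, repeated $D$ times. Each position of user 2 carries an independent uniform $z$.

In part 1, the sequences consist of independent epochs numbered $0,1,2,\dots$. In part 2, one epoch, numbered $0$, is repeated periodically, and the offsets are independent and uniform modulo $BD$. For each fixed pair of sequences, the processes in part 2 are stationary and independent.

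**Every algorithm pays at least $1/6$.** Fix a slot $t$. Condition on the offsets, the common randomness, and all the draws except the current triple of user 1 and the current vector of user 2.

Neither of these two draws appears in $Y_c(t)$. Indeed, the current run began fewer than $D$ slots ago, and in part 2 all earlier copies lie before slot $0$. So $u$ is a function of $(r,c,s)$, and $w$ is a function of $z$.

Fix $(r,c)$, and let $u^0$ and $u^1$ be the actions for $s=0$ and $s=1$.

- If $u^0=u^1$, the first indicator in $p_0$ has mean $1/2$.
- Otherwise $\langle u^0,z\rangle\ne\langle u^1,z\rangle$ for half of all $z$. For each such $z$, one of the two values disagrees with user 2. So the second indicator has mean at least $1/4$.

In both cases the expected cost is at least $1/6$.

**A pure strategy pays less.** Let $\Theta_E(r,c)$ be the majority value of $s$ among the runs of epoch $E$ that carry $(r,c)$. Break ties in favor of $0$, and set $\Theta_E=0$ for epochs that do not occur. User 1 plays the row $\Theta_E(r,\cdot)$. User 2 plays
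$$w_{E''\bmod3,\,r}=\langle\Theta_{E''}(r,\cdot),z\rangle,\qquad E''\in\{E'-1,E',E'+1\},\quad r\in[\ell].$$
For fixed sequences, this is a pure strategy.

In part 1, the two positions differ by less than $J\le BD$, so $|E-E'|\le1$. In part 2, $E=E'$. The second indicator therefore always vanishes.

Let $n_0$ be the number of runs in the current epoch that carry the current pair $(r,c)$. Then $n_0-1$ is binomial with parameters $B-1$ and $\ell^{-2}$. Let $Z$ be a sum of $n_0$ independent uniform signs. By symmetry among these runs,
$$\Pr\{\Theta_E(r,c)=s\mid n_0\}=\frac12+\frac{\mathbb E|Z|}{2n_0}\ge\frac12+\frac1{2\sqrt{3n_0}},$$
where we used $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{n_0/3}$.

By Jensen's inequality, the expected cost of the strategy is below $1/6$ by at least
$$\frac1{6\sqrt3}\Big(1+\frac{\lceil n/D\rceil}{\ell^2}\Big)^{-1/2}\ge\frac1{33}\min\Big\{1,\sqrt{\frac{D\Lambda^2}{n}}\Big\}.$$

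This gap holds in every slot, on average over the sequences. Some fixed pair of sequences therefore attains it in the time average. In part 2, the cost of the strategy is at least $p^{\rm opt}(\pi)$. Both parts follow. ∎
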